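# An Information-Theoretic Analysis of Drifting Data Stream Clustering: A Sliding Window Attains the Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stream of $p$-dimensional points drawn from a $K$-class Gaussian mixture whose centroids drift. The coordinates of the centroids are independent copies of an arbitrary stationary, mean-square continuous process. We compute the mutual information of this model and the smallest error achievable with unlimited memory and time. We then prove that an online algorithm comes arbitrarily close to this error. It keeps a window of $O(p)$ points, spends $O(p)$ operations per point, and needs the labels of the first $O(p)$ points only. None of these quantities grows with the length of the stream. The result holds for every $K$ and all but countably many signal powers, including powers at which low-degree polynomials cannot separate the unlabelled stream from noise. The proof shows that any continuous stationary drift acts as a spatial coupling.

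## 1. Introduction

A learner that cannot store a data stream commonly keeps its $L$ most recent points. Lebeau, Couillet & Chatelain (2022) analysed spectral clustering under this constraint, with $L$ proportional to the dimension $p$. They located the phase transition of a banded Gram matrix for two classes, proposed a heuristic for more classes, and asked for an information-theoretic theory of such methods.

Their centroids are fixed. On a long stream, however, the usual reason to forget old points is that the classes move. The centroids then cannot be learned once and for all, and the question becomes whether a sliding window can do as well as an unrestricted analysis of the whole stream.

The offline theory suggests that an efficient algorithm cannot. For fixed centroids, the Bayes risk was predicted by Lesieur et al. (2016), and the mutual information was established by Miolane (2017). With many classes there is a wide *hard phase*, in which clustering is statistically possible but believed to be computationally intractable (Banks et al., 2018; Even et al., 2024). Streaming adds further obstacles: mini-batch message passing loses accuracy (Manoel et al., 2017), and limited memory can increase the sample complexity (Pensia et al., 2027). Time dependence has been studied through message passing in dynamic networks and compressed sensing (Ghasemian et al., 2016; Ziniel & Schniter, 2013), and for Markov labels with fixed centroids (Kaddouri & Ndaoud, 2026). We know of no earlier formula for the Bayes risk of a drifting high-dimensional mixture.

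We show that, on a drifting stream, the hard phase is only an obstacle to getting started. Our contributions are the following.

- We derive the mutual information and the Bayes risk for any number of classes and any stationary, mean-square continuous drift.
- We prove that a linear-time sliding-window algorithm attains this risk after one labelled episode of bounded length.
- For Gaussian drift, we give the exact two-class phase transition. With many classes, we exhibit a range of signal powers where the algorithm is almost always right although the unlabelled problem is low-degree hard.

The mechanism is *threshold saturation*, discovered for spatially coupled codes (Kudekar et al., 2011) and carried over to compressed sensing (Krzakala et al., 2012; Donoho et al., 2013). Barbier et al. (2016) used it as a proof device for rank-one matrix estimation. We borrow the comparison of a profile with its translate (Donoho et al., 2013; Yedla et al., 2014), windowed decoding (Iyengar et al., 2013), and the area argument (Méasson et al., 2008; Deshpande & Montanari, 2014). In those constructions the coupling is designed, as a local average with nonnegative weights. Here the data impose it. It is the nonlinear smoother of an arbitrary process, with no closed form, finite range or mixing property, and it acts on matrix-valued overlaps.

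Section 2 sets up the model and Section 3 states the main theorems. Section 4 describes the algorithm and treats Gaussian drift. Section 5 concludes.

**Proofs.** The proofs are in the appendices.

## 2. Drifting stream model and problem setting

### 2.1. General framework

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, with $n=\alpha p$ and $\alpha$ an integer. Point $t$ arrives at time $t/p$.

**Assumption 2.1.** The class indicators $v_t\in\{e_1,\dots,e_K\}$ are i.i.d., with positive class probabilities $\pi$. We write $\Pi=\operatorname{diag}\pi$.

**Assumption 2.2** (Stationary drift). The centroids at time $\tau$ are the columns of $M(\tau)\in\mathbb R^{p\times K}$. The rows of $\sqrt p\,M$ are independent copies of a measurable, strictly stationary, square-integrable process $\xi:\mathbb R\to\mathbb R^K$ such that
$$\kappa(\delta)=\sup_{|\tau|\le\delta}\big(\mathbb E\|\xi(\tau)-\xi(0)\|^2\big)^{1/2}\xrightarrow[\delta\to0]{}0 .$$
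We write $\Sigma=\mathbb E\,\xi(0)\xi(0)^\top$.

**Assumption 2.3** (Additive noise). For a signal power $s>0$,
$$x_t=\sqrt s\,\mu_t+z_t,\qquad \mu_t=M(t/p)\,v_t,$$
where the $z_t$ are i.i.d. standard Gaussian vectors. Labels, centroids and noise are independent.

*Remark 2.4.* The centroids move by a constant amount while $p$ points arrive, so learning and drift compete on the same scale. The process $\xi$ may be Gaussian, sparse, discrete-valued or long-range dependent, and its components may be correlated.

The parameters $K,\pi,s$ and the law of $\xi$ are fixed and known. To describe long streams, we write $\overline{\lim}$ for $\limsup_{\alpha\to\infty}\limsup_{p\to\infty}$. We define $\underline{\lim}$ likewise, and write $\lim$ when the two agree. Symmetric matrices are compared in the semidefinite order, and $\langle A,B\rangle=\operatorname{tr}AB$.

### 2.2. Two low-dimensional channels

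**The label channel.** For a $K\times K$ matrix $c\succeq0$, observe $h=cv+c^{1/2}N$, where $v$ is a class indicator and $N$ is standard Gaussian. The posterior mean $\hat v$ has entries
$$\hat v_k\propto\pi_k\exp(h_k-c_{kk}/2).\tag{1}$$
Define
$$\Psi(c)=\mathbb E\,\hat v\hat v^\top,\qquad J(c)=I(v;h),\qquad \mathcal E(c)=1-\mathbb E\max_k\hat v_k .$$

**The drift channel.** A *profile* is a bounded measurable map $\tau\mapsto a(\tau)\succeq0$. With $B$ a Brownian motion in $\mathbb R^K$, observe
$$dY_a=a(\tau)\xi(\tau)\,d\tau+a(\tau)^{1/2}dB .$$
Let $\hat\xi(\tau)=\mathbb E[\xi(\tau)\mid Y_a]$ and $F[a](\tau)=\mathbb E\,\hat\xi(\tau)\hat\xi(\tau)^\top$. For compactly supported $a$, let $I[a]=I(\xi;Y_a)$. For a constant matrix $a$, write $F(a)$ for the constant value of $F[a]$, and set
$$\bar I(a)=\lim_{T\to\infty}\tfrac1T\,I[a\mathbf 1_{[0,T]}].$$

## 3. Main results

### 3.1. The Bayes risk of a drifting stream

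For $0\preceq q\preceq\Sigma$, define
$$U_s(q)=\bar I\big(s\Psi(sq)\big)+J(sq)+\frac s2\big\langle\Pi-\Psi(sq),\,\Sigma-q\big\rangle,\qquad \mathcal I(s)=\min_qU_s(q).$$
We will see that $\mathcal I$ is concave. Call $s$ *regular* if $\mathcal I$ is differentiable at $s$. All but countably many $s$ are regular.

**Theorem 3.1** (Fundamental limits). *Under Assumptions 2.1–2.3,*
$$\lim\tfrac1n\,I(M,v;X)=\mathcal I(s).$$
*If $s$ is regular, the following also hold.*

1. *$\lim\frac1n\sum_t\mathbb E\|\mu_t-\mathbb E[\mu_t\mid X]\|^2=2\mathcal I'(s)$.*
2. *$\mathcal E(sq)$ takes the same value $\mathcal E_*(s)$ at all minimizers $q$ of $U_s$.*
3. *Let $W$ be any discrete side information whose entropy satisfies $\lim H(W)/n=0$. Every classifier $(\check v_t)$ based on $(X,W)$ satisfies*
$$\underline{\lim}\ \frac1n\sum_t\mathbb P(\check v_t\ne v_t)\ge\mathcal E_*(s).$$

*Proof.* See Appendix C. □

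The classifier in item 3 has unlimited memory and time. The variable $W$ may contain $o(n)$ labels, or the best permutation of the class names.

### 3.2. A sliding window attains the Bayes risk

**Theorem 3.2** (Optimality of a sliding window). *Let $s$ be regular and $\varepsilon>0$. There is an integer $\ell$ such that, for every $\alpha\ge2\ell$, Algorithm 1 below can be tuned to have the following properties.*

1. *It receives the labels of the first $\ell p$ points and no others.*
2. *It reads the stream once, stores $L=2\ell p$ points and $O(p)$ other numbers, and uses $O(K\ell^2p)$ operations per point.*
3. *With probability tending to one as $p\to\infty$, on every batch $mp<t\le(m+1)p$ with $\ell\le m\le\alpha-\ell$, it misclassifies a fraction at most $\mathcal E_*(s)+\varepsilon$ of the points. Its mean squared error on the $\mu_t$ of that batch is at most $2\mathcal I'(s)+\varepsilon$.*

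*Proof.* See Appendices B and C. □

The integer $\ell$ does not depend on $\alpha$. The labelled points are therefore a vanishing fraction of a long stream. By item 1 of Theorem 3.1, the algorithm matches the squared error of the *fully unsupervised* posterior mean. The labels serve to make this performance computable.

### 3.3. Discussion on the role of the drift

Message passing on a stretch of data stops at a solution of
$$r=\Psi(sq),\qquad q=F(sr),\tag{2}$$
where $r$ measures the quality of the labels and $q$ that of the centroids. A hard phase arises when the solution reached from no information does not minimize $U_s$.

It is no surprise that a good start helps. But one might expect a good solution of (2) to erode as the centroids move, at a threshold that depends on the algorithm. Theorem 3.2 says that a sliding window sustains exactly the information-theoretic optimum. In Appendix B we show that the boundary between a well-decoded past and a poorly decoded future cannot stand still unless the future also minimizes $U_s$.

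Invariance under small time shifts is essential. If all centroids were redrawn independently at integer times, the stream would split into independent offline problems, and early labels would be useless later.

## 4. Online clustering of drifting data

### 4.1. Online clustering algorithm

**Algorithm 1.** Set $\hat v_t=v_t$ for $t\le\ell p$. Then, for $m=\ell,\dots,\alpha-\ell$, do the following.

- Hold in memory the points with $t/p\in(m-\ell,m+\ell]$. Keep the estimates of the older half, and set $\hat v_t=0$ on the newer half.
- Repeat these three operations $\ell$ times.
  1. Cut the window into short cells $C$ and compute $b_C=\sqrt{s/p}\sum_{t/p\in C}x_t\hat v_t^\top-\text{correction}$.
  2. Obtain $\sqrt p\,\hat M_C$ by applying a function $\phi_C$ to each row of $(b_{C'})_{C'}$. This function approximates the posterior mean of the drift channel.
  3. For each $t$ in the newer half, with $t/p\in C$, compute $h_t=\sqrt s\,\hat M_C^\top x_t-\text{correction}$, and update $\hat v_t$ by (1).
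- For $t/p\in(m,m+1]$, output $\hat\mu_t=\hat M_C\hat v_t$. Output also the class that maximizes $\hat v_t$ after a small independent uniform perturbation of its entries.

The corrections are the Onsager terms of approximate message passing, given in (4). Appendix B.4 specifies the cells, the functions $\phi_C$ and the matrices used in (1). They may depend on $\alpha$ but not on $p$, and they contribute only lower-order terms to the cost. An evaluation of a fixed smooth function counts as one operation.

### 4.2. Phase transitions under Gaussian drift

Let the classes be equally likely, and let $P=\mathrm{Id}-\frac1K\mathbf 1\mathbf 1^\top$. Take $\xi$ centered Gaussian, with
$$\mathbb E\,\xi(\tau)\xi(0)^\top=\rho(\tau)P,$$
where $\rho$ is continuous and integrable and $\rho(0)=1$. Let $\hat\rho(\omega)=\int\rho(\tau)e^{-i\omega\tau}d\tau$.

For $K=2$, this is the model $\mathcal N(\pm\mu,\mathrm{Id})$ with a moving $\mu$ of squared norm $\lambda=s/2$. The posterior law of the signs $y$ is proportional to
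$$\exp\Big(\tfrac12\,y^\top\big[X^\top X\odot\Gamma(\mathrm{Id}+\Gamma)^{-1}\big]y\Big),\qquad\Gamma_{tt'}=\tfrac\lambda p\,\rho\big(\tfrac{t-t'}p\big).$$
Lebeau et al. (2022) masked the Gram matrix to save memory. Under drift, a masked Gram matrix is a sufficient statistic.

**Corollary 4.1.**

1. *Let $K=2$ and $\psi(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma N)$. Every $s$ is regular, and $\mathcal E_*=\mathbb P(N>\sqrt\gamma)$, where $\gamma$ is the largest solution of*
$$\gamma=\frac1{2\pi}\int\frac{\lambda^2\psi(\gamma)\,\hat\rho(\omega)^2}{1+\lambda\psi(\gamma)\,\hat\rho(\omega)}\,d\omega.\tag{3}$$
*In particular, $\mathcal E_*<1/2$ if and only if $\lambda^2\int_{\mathbb R}\rho^2>1$.*
2. *If $K\to\infty$ and $s=s_K$ is regular with $s\|\rho\|_2\ge3\sqrt{K\log K}$, then $\mathcal E_*(s)\to0$.*

Item 1 is the offline threshold $\lambda^2n/p>1$, with $n$ replaced by the effective sample size $p\int\rho^2$. Item 2 should be compared with the next statement.

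**Proposition 4.2** (A cold start is low-degree hard). *Suppose $s\|\rho\|_2<K$. Fix $\alpha$ and let $D=o(p)$. Let $\Lambda^{\le D}$ be the projection, onto polynomials of degree at most $D$, of the likelihood ratio of $X$ against pure noise. Its $L^2$ norm under pure noise stays bounded as $p\to\infty$.*

*Proof of Corollary 4.1 and Proposition 4.2.* See Appendix D. □

Such a bound is the standard evidence that detection is computationally hard (Kunisky et al., 2019). Thus, for large $K$ and
$$3\sqrt{K\log K}\le s\|\rho\|_2<K,$$
Algorithm 1 classifies almost every point correctly, on a stream that low-degree polynomials cannot separate from noise.

## 5. Concluding remarks

On a stationary drifting stream, a window of $O(p)$ points and linear time per point suffice to reach the Bayes risk once the learner has been started. This holds for any number of classes and any drift law.

The result has limits. The constant $\ell$ is not explicit, and the model must be known. Decisions are delayed by up to $\ell p$ points. The ratio $n/p$ is arbitrary but fixed as $p\to\infty$, and streams of polynomial length would require a stability analysis that we have not carried out. We also do not determine the optimal error of decisions made without delay.

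## A. Toolbox

### A.1. Gaussian channels

We use the following facts (Guo et al., 2005; Reeves et al., 2018). In a finite-dimensional Gaussian channel, the mutual information is concave in the signal-to-noise matrix. Its gradient is $\frac12\mathbb EV$, where $V$ is the posterior covariance. Its second derivative in a direction $\Delta$ is $-\frac12\mathbb E\|V^{1/2}\Delta V^{1/2}\|_F^2$. In continuous time,
$$I[a]=\frac12\int_0^1\!\!\int\langle\Sigma-F[\theta a],a\rangle\,d\tau\,d\theta .$$

**Lemma A.1.**

1. *If $a\preceq a'$, then $F[a]\preceq F[a']\preceq\Sigma$ and $I[a]\le I[a']$. Moreover $I[a'+d]-I[a']\le I[a+d]-I[a]$ for every profile $d$.*
2. *If $a_j\uparrow a$ pointwise, then $F[a_j]\uparrow F[a]$ pointwise.*
3. *$\|F[a](\tau)-F[a](\tau')\|\le2\sqrt{\operatorname{tr}\Sigma}\;\kappa(|\tau-\tau'|)$.*
4. *$I[a']\le I[a]+\frac12\int\langle\Sigma-F[a],a'-a\rangle\,d\tau$.*
5. *For constant matrices, $\bar I(a)$ exists, $I[a\mathbf 1_{[0,T]}]\ge T\bar I(a)$, and $\bar I(a')\le\bar I(a)+\frac12\langle\Sigma-F(a),a'-a\rangle$. In particular, $\bar I$ is Lipschitz.*

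*Proof.* With independent noises, $Y_a+Y_d$ is a sufficient statistic for $(Y_a,Y_d)$ and is distributed as $Y_{a+d}$. This gives monotonicity. It also gives $I[a+d]-I[a]=I[d]-I(Y_a;Y_d)$, which is nonincreasing in $a$. Item 3 holds because conditional expectation contracts $L^2$.

Observing $Y_a$ is equivalent to observing $u\,d\tau+dB$ with $u=a^{1/2}\xi$. Replacing $u$ by another function $u'$ of $\xi$ changes the joint law by a relative entropy $\frac12\mathbb E\int\|u-u'\|^2$. The minimum mean squared error of a fixed square-integrable variable is continuous in total variation, as truncation shows. This proves item 2 on bounded intervals, and martingale convergence removes that restriction.

The same argument shows that $F[a]$, and hence $I[a]$, is the limit of its analogue for step approximations of $\xi$. Item 4 therefore follows from finite-dimensional concavity.

By item 1 and stationarity, $T\mapsto I[a\mathbf 1_{[0,T]}]$ is subadditive, which gives the first two claims of item 5. By items 1 and 2, $\frac1T\int_0^TF[a\mathbf 1_{[0,T]}]\to F(a)$. The last claim then follows from item 4. □

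Write $c\simeq c'$ if $PcP=Pc'P$, where $P=\mathrm{Id}-\frac1K\mathbf 1\mathbf 1^\top$.

**Lemma A.2.** *The functions $\Psi$, $J$ and $-\mathcal E$ are continuous and nondecreasing, and depend only on $PcP$. Moreover,*
$$J(c')\le J(c)+\tfrac12\langle\Pi-\Psi(c),c'-c\rangle,$$
*with strict inequality unless $c\simeq c'$. Consequently, $\langle\Psi(c)-\Psi(c'),c-c'\rangle>0$ unless $c\simeq c'$.*

*Proof.* Continuity follows from (1), and monotonicity is proved as above. The channel is determined by the distances between the points $c^{1/2}e_k$, hence by $PcP$. The posterior covariance $V=\operatorname{diag}\hat v-\hat v\hat v^\top$ always has range $\mathbf 1^\perp$. So $V^{1/2}\Delta V^{1/2}\ne0$ unless $P\Delta P=0$, which gives strictness. Exchanging $c$ and $c'$ and adding the two inequalities gives the last claim. □

### A.2. State evolution

We use the following theorem of Javanmard & Montanari (2013). See Celentano et al. (2020) for the form with memory and a planted signal, and Berthier et al. (2020) for singular covariances.

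**Theorem A.3.** *Let $A\in\mathbb R^{p\times\alpha p}$ have entries $A_{it}=\theta_i^\top\zeta_t/p+z_{it}/\sqrt p$, with standard Gaussian noise independent of everything else. The $\theta_i$ are i.i.d. square-integrable vectors of fixed dimension. The pairs $(\zeta_t,u_t)$ take finitely many values, and their empirical law converges to that of $(\zeta,u)$.*

*Let $g^j(h^1,\dots,h^j;u)$ and $f^{j+1}(b^j)$ be smooth vector-valued functions with bounded derivatives, applied row by row. Define*
$$b^j=Ag^j-\alpha\sum_{k=1}^jf^k\,\mathbb E\Big[\frac{\partial g^j}{\partial h^k}\Big]^\top,\qquad h^{j+1}=A^\top f^{j+1}-g^j\,\mathbb E\Big[\frac{\partial f^{j+1}}{\partial b^j}\Big]^\top.\tag{4}$$
*For any fixed number of steps, the empirical laws of the rows of $(\theta,b^0,b^1,\dots)$ and of $(\zeta,u,h^1,h^2,\dots)$ converge in probability, in quadratic Wasserstein distance, to the laws given by*
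$$b^j=\alpha\,\mathbb E[g^j\zeta^\top]\,\theta+N^j,\qquad h^j=\mathbb E[f^j\theta^\top]\,\zeta+\tilde N^j .$$
*Here $(N^j)$ and $(\tilde N^j)$ are centered Gaussian families, independent of $\theta$ and of $(\zeta,u)$ respectively, with covariances $\alpha\mathbb E[g^jg^{k\top}]$ and $\mathbb E[f^jf^{k\top}]$. All expectations refer to these limit laws.*

We apply this to $A=X/\sqrt p$. The side information $u_t$ records the cell of a fixed grid that contains $t/p$, and the label of $x_t$ when it is available.

Our signal is not of finite rank, but sampling $\xi$ on a grid of mesh $\delta$ makes it so. This changes $A$ by a matrix whose expected squared Frobenius norm is at most $s\alpha\kappa(\delta)^2$. For fixed functions $f^j,g^j$, the normalized iterates are locally Lipschitz in $A$ (in operator norm) and in the coefficients of (4). By induction on $j$, these coefficients and the limit laws converge as $\delta\to0$. The theorem therefore holds in our model, with
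$$b^j=\sqrt s\int_0^\alpha\mathbb E_\tau[g^jv^\top]\,\xi(\tau)\,d\tau+N^j,\qquad h^j=\sqrt s\,\mathbb E[f^j\xi(\tau)^\top]\,v+\tilde N^j.\tag{5}$$
Here $h^j$ and $\mathbb E_\tau$ refer to a point arriving at time $\tau$. The covariances of $N^j$ and $\tilde N^j$ are $\int_0^\alpha\mathbb E_\tau[g^jg^{j\top}]\,d\tau$ and $\mathbb E[f^jf^{j\top}]$.

## B. Analysis of the algorithm

For use in Appendix C, we also disclose each label independently with probability $\eta$. In operation 3, the algorithm sets $\hat v_t=v_t$ for disclosed points. Put
$$\Psi_\eta=\eta\Pi+(1-\eta)\Psi,\qquad J_\eta=\eta H(\pi)+(1-\eta)J .$$
Unless stated otherwise, $s>0$ and $0\le\eta<1$. Lemma A.2 then applies to $\Psi_\eta$ and $J_\eta$.

### B.1. The potential

Define
$$\Phi(r,q)=\bar I(sr)+J_\eta(sq)+\tfrac s2\langle\Pi-r,\Sigma-q\rangle,$$
$$U_{s,\eta}(q)=\Phi(\Psi_\eta(sq),q),\qquad\mathcal I(s,\eta)=\min_{0\preceq q\preceq\Sigma}U_{s,\eta}(q).$$
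These functions are jointly continuous, including at $s=0$ and $\eta=1$, and $\mathcal I(s,0)=\mathcal I(s)$. Call a pair $(r,q)$ *optimal* if $q$ minimizes $U_{s,\eta}$, $r=\Psi_\eta(sq)$ and $q=F(sr)$.

**Lemma B.1.**

1. *Let $q_0$ minimize $U_{s,\eta}$, and set $r=\Psi_\eta(sq_0)$ and $q=F(sr)$. Then $q\simeq q_0$ and $(r,q)$ is optimal.*
2. *$\mathcal I$ is concave in each variable. Every optimal pair gives the supergradients*
$$\tfrac12\big(\langle\Pi,\Sigma\rangle-\langle r,q\rangle\big)\ \text{ in }s,\qquad H(\pi)-J(sq)\ \text{ in }\eta.$$
3. *Let $0\preceq q'\preceq q$, $r'=\Psi_\eta(sq')$ and $r=\Psi_\eta(sq)$. If $\langle r,q\rangle\le\langle r',q'\rangle$, then $q\simeq q'$.*

*Proof.* For item 1, Lemma A.1(5) and then Lemma A.2 give
$$U_{s,\eta}(q)\le\Phi(r,q)\le\Phi(r,q_0)=U_{s,\eta}(q_0).$$
Both inequalities must be equalities, and the second forces $q\simeq q_0$.

For item 2, use $q$ as a test point at other parameters $(\tilde s,\tilde\eta)$, and bound $\bar I$ by its tangent at $sr$. This gives
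$$\mathcal I(\tilde s,\tilde\eta)\le\bar I(sr)+J_{\tilde\eta}(\tilde sq)+\tfrac12\langle\tilde s\Pi-sr,\Sigma-q\rangle,$$
with equality at $(s,\eta)$. The right side is concave in $\tilde s$, affine in $\tilde\eta$, and has the stated derivatives at $(s,\eta)$. A function with a supergradient at every point is concave.

For item 3, we have
$$\langle r-r',q-q'\rangle\le\langle r-r',q\rangle\le\langle r,q\rangle-\langle r',q'\rangle\le0,$$
and Lemma A.2 applies. □

### B.2. The front cannot stop

**Proposition B.2.** *Suppose that $\partial_s\mathcal I(s,\eta)$ exists, and let $(r_*,q_*)$ be optimal. Start from $r^0=r_*\mathbf 1_{(-\infty,0]}$ and iterate*
$$r^{j+1}(\tau)=\begin{cases}r_*&\tau\le0,\\ \Psi_\eta\big(sF[sr^j](\tau)\big)&\tau>0.\end{cases}$$
*Then $r^j(\tau)\uparrow r_*$ for every $\tau$.*

*Proof.* **The limiting profile.** By induction, using monotonicity and stationarity, $r^j(\tau)$ is nondecreasing in $j$, nonincreasing in $\tau$, and at most $r_*$. Let $r$ be its limit and $q=F[sr]$. Both profiles are nonincreasing. Lemma A.1(2) gives $r=\Psi_\eta(sq)$ on $(0,\infty)$ and $q(-\infty)=q_*$. Since $q\preceq q_*$, we have $\Psi_\eta(sq)\preceq r$ on all of $\mathbb R$.

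Let $r_\infty$ and $q_\infty$ be the limits at $+\infty$, so that $r_\infty=\Psi_\eta(sq_\infty)$. We will show that $q_\infty$ minimizes $U_{s,\eta}$.

Fix $\delta>0$. For a function $\varphi$, write $\varphi^\delta=\varphi(\cdot-\delta)$ and $\Delta\varphi=\varphi^\delta-\varphi$. If $\varphi$ is bounded and monotone, then
$$\int\Delta\varphi=\delta\big(\varphi(-\infty)-\varphi(+\infty)\big).\tag{6}$$

**The drift term.** For positive multiples $S,T$ of $\delta$, let $G(S,T)=I[sr\mathbf 1_{[-S,T]}]$. By stationarity, $I[sr^\delta\mathbf 1_{[-S,T]}]=G(S+\delta,T-\delta)$. Apply Lemma A.1(4) at this shifted profile, and use $F[sr^\delta\mathbf 1_{[-S,T]}]\preceq q^\delta$ and $\Delta r\succeq0$. We obtain
$$\frac s2\int_{-S}^T\langle\Sigma-q^\delta,\Delta r\rangle\le\big[G(S+\delta,T-\delta)-G(S,T-\delta)\big]-\big[G(S,T)-G(S,T-\delta)\big].$$

By Lemma A.1(1), the first bracket is at most
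$$I[sr_*\mathbf 1_{[0,S+\delta]}]-I[sr_*\mathbf 1_{[0,S]}].$$
These increments have Cesàro limit $\delta\bar I(sr_*)$, so their lower limit as $S\to\infty$ is at most $\delta\bar I(sr_*)$.

For fixed $S$, Lemma A.1(1, 5) gives $G(S,T)\ge T\bar I(sr_\infty)$. The upper limit of the second bracket as $T\to\infty$ is therefore at least $\delta\bar I(sr_\infty)$.

The integrand on the left is nonnegative. Letting $T\to\infty$ and then $S\to\infty$ along suitable subsequences gives
$$\delta\big[\bar I(sr_*)-\bar I(sr_\infty)\big]\ge\frac s2\int\langle\Sigma-q^\delta,\Delta r\rangle.\tag{7}$$

**The label term.** Lemma A.2 and $\Psi_\eta(sq^\delta)\preceq r^\delta$ give, at every time,
$$J_\eta(sq^\delta)-J_\eta(sq)\ge\tfrac s2\langle\Pi-r^\delta,\Delta q\rangle .$$
By (6),
$$\delta\big[J_\eta(sq_*)-J_\eta(sq_\infty)\big]\ge\frac s2\int\langle\Pi-r^\delta,\Delta q\rangle.\tag{8}$$

**The bilinear term.** The function $\beta=\langle\Pi-r,\Sigma-q\rangle$ is nondecreasing, and
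$$\Delta\beta=-\langle\Sigma-q^\delta,\Delta r\rangle-\langle\Pi-r^\delta,\Delta q\rangle-\langle\Delta r,\Delta q\rangle .$$
Integrate this identity using (6), multiply by $s/2$, and add (7) and (8). The first-order terms cancel, leaving
$$\delta\big[U_{s,\eta}(q_*)-U_{s,\eta}(q_\infty)\big]\ge-\frac s2\int\langle\Delta r,\Delta q\rangle\ge-s\sqrt{\operatorname{tr}\Sigma}\;\kappa(\delta)\,\delta .$$
The last step uses Lemma A.1(3) and $\int\operatorname{tr}\Delta r\le\delta$. Divide by $\delta$ and let $\delta\to0$. It follows that $q_\infty$ is a minimizer.

**Conclusion.** By Lemma B.1(1), the pair $(r_\infty,q')$ with $q'=F(sr_\infty)\preceq q_*$ is optimal. Since $\partial_s\mathcal I$ exists, Lemma B.1(2) gives $\langle r_\infty,q'\rangle=\langle r_*,q_*\rangle$. Lemma B.1(3) then gives $r_\infty=r_*$, so $r\equiv r_*$. □

### B.3. A finite window suffices

The following recursion is the idealized form of Algorithm 1. Set $r=\Pi$ on $(0,\ell]$. In cycle $m$, start from $r^0=r\mathbf 1_{(m-\ell,m]}$. For $j=1,\dots,\ell$, let
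$$q^j=F[sr^{j-1}],\qquad r^j=r^0+\Psi_\eta(sq^j)\,\mathbf 1_{(m,m+\ell]}.\tag{9}$$
Then set $(r,q)=(r^\ell,q^\ell)$ on $(m,m+1]$. This defines $r$ and $q$ on the *output interval* $(\ell,\alpha-\ell+1]$.

**Proposition B.3.** *Let $0<s_0<s$ be such that $\partial_s\mathcal I(s_0,\eta)$ exists. Let $(r_*,q_*)$ be optimal at $(s_0,\eta)$, and let $\varepsilon>0$. For all large $\ell$ and every $\alpha\geq 2\ell$,*
$$q(\tau)\succeq(1-\varepsilon)q_*\quad\text{and}\quad r(\tau)\succeq(1-\varepsilon)r_*\quad\text{on the output interval.}$$

*Proof.* We may assume $(1-\varepsilon)s\ge s_0$. Let $\tilde q^{j,\ell},\tilde r^{j,\ell}$ be the iterates of (9) with $s_0$ in place of $s$, with $m=0$ and $r^0=r_*\mathbf 1_{(-\ell,0]}$. They are nondecreasing in $j$ and in $\ell$. By Lemma A.1(2), $\tilde r^{j,\ell}$ increases, as $\ell\to\infty$, to the $j$-th iterate of Proposition B.2 at $s_0$.

Hence $\tilde q^{\ell,\ell}\uparrow q_*$ and $\tilde r^{\ell,\ell}\uparrow r_*$. By Lemma A.1(3), the convergence is uniform on $(0,1]$. Since $0\preceq q_*-\tilde q^{\ell,\ell}\preceq q_*$, this difference is supported on the range of $q_*$, and the same holds for $r_*$. For large $\ell$ we therefore have
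$$\tilde q^{\ell,\ell}\succeq(1-\varepsilon)q_*\quad\text{and}\quad\tilde r^{\ell,\ell}\succeq(1-\varepsilon)r_*\quad\text{on }(0,1].$$

Suppose that $sr\succeq s_0r_*$ on $(m-\ell,m]$, as is true for $m=\ell$. Induction on $j$ gives $sr^j\succeq s_0\tilde r^{j,\ell}(\cdot-m)$ and $q^j\succeq\tilde q^{j,\ell}(\cdot-m)$. On the newer half, the latter gives $r^j\succeq\tilde r^{j,\ell}(\cdot-m)$. The claimed bounds thus hold on $(m,m+1]$. They imply $sr\succeq s_0r_*$ there, so the induction on $m$ continues. □

**Corollary B.4.** *There is a minimizer $\bar q$ of $U_{s,\eta}$ with the following property. For each $\varepsilon>0$ there are $\ell$ and $c\succeq0$, with $\|c-s\bar q\|\le\varepsilon$, such that for every $\alpha$, on the output interval,*
$$sq(\tau)\succeq c,\qquad\langle\Pi,\Sigma\rangle-\langle r(\tau),q(\tau)\rangle\le2\,\partial_s^-\mathcal I(s,\eta)+\varepsilon .$$

*Proof.* Let $s_0\uparrow s$ through points of differentiability, along a sequence on which $q_*$ converges. By continuity its limit $\bar q$ is a minimizer. By concavity, $\partial_s\mathcal I(s_0,\eta)$ tends to the left derivative $\partial_s^-\mathcal I(s,\eta)$. Apply Proposition B.3 and Lemma B.1(2). □

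### B.4. From the recursion to the algorithm

**Proposition B.5.** *Fix $\ell$ and $\alpha$. Algorithm 1 can be tuned so that the following hold on each output batch, in probability as $p\to\infty$ and up to an arbitrarily small error.*

1. *The empirical law of $(v_t,\hat v_t)$ over undisclosed points is the time average of the law of $(v,\hat v)$ in the label channel $sq(\tau)$.*
2. *The average of $\|\mu_t-\hat\mu_t\|^2$ is the time average of $\langle\Pi,\Sigma\rangle-\langle r(\tau),q(\tau)\rangle$.*

*Proof.* Number the finitely many repetitions of all cycles consecutively. Each is a step of (4), with
$$g=\sqrt s\,\big(\hat v\,\mathbf 1_{\tau\in C}\big)_C,\qquad f=\sqrt s\,\big(\phi_C(b)\big)_C .$$
Let $r_{\rm in}$ and $q_{\rm out}=F[sr_{\rm in}]$ be the corresponding profiles in (9). A point in cell $C$ is updated by applying (1) to the $C$-component of $h$, with $c=sq_{\rm out}$ evaluated at the midpoint of $C$.

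Call the step *$\varepsilon$-accurate* if its cells have length at most $\varepsilon$ and, under (5), both $\mathbb E[\phi_C\xi(\tau)^\top]$ and $\mathbb E[\phi_C\phi_C^\top]$ are within $\varepsilon$ of $q_{\rm out}(\tau)$ for all $C$ and $\tau\in C$. By (5), as $\varepsilon\to0$, the law of $(v,\hat v)$ for an updated undisclosed point tends to that of the label channel $sq_{\rm out}(\tau)$, uniformly in $\tau$. In particular, $\mathbb E_\tau[\hat vv^\top]$ and $\mathbb E_\tau[\hat v\hat v^\top]$ both tend to $\Psi_\eta(sq_{\rm out}(\tau))$.

We show by induction on $j$ that, for every $\varepsilon$, the first $j$ steps can be made $\varepsilon$-accurate. We design the last step first. By martingale convergence and Assumption 2.2, there are fine dyadic cells and bounded smooth functions $\phi_C$, with bounded derivatives, such that $\phi_C$ applied to the cell increments of $Y_{sr_{\rm in}}$ approximates $\hat\xi(\tau)$ in $L^2$. The approximation is uniform in $\tau\in C$ and as close as we wish.

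Fix these cells and functions. By (5), the vectors $b_C$ are independent and Gaussian given $\xi$, with means and covariances
$$s\int_C\mathbb E_\tau[\hat vv^\top]\,\xi(\tau)\,d\tau\quad\text{and}\quad s\int_C\mathbb E_\tau[\hat v\hat v^\top]\,d\tau .$$
As the earlier steps become more accurate, these vectors converge, jointly with $\xi$, to the cell increments of $Y_{sr_{\rm in}}$. At the first step they have exactly that law. The induction hypothesis, with a small enough tolerance, therefore makes the last step $\varepsilon$-accurate. This proves item 1.

For item 2, state evolution gives the limit
$$\mathbb E_\tau\big[v^\top\Sigma v-2\hat v^\top qv+\hat v^\top q\hat v\big]=\langle\Pi,\Sigma\rangle-\langle r,q\rangle,$$
up to the same tolerance. □

The estimates are bounded, so these limits also hold in expectation. The perturbation in the output rule makes the decision probabilities Lipschitz in $\hat v_t$, at an arbitrarily small cost in error. The misclassification rate is therefore arbitrarily close to the time average of $\mathcal E(sq(\tau))$.

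Each row of $g$ has at most $K$ nonzero entries and vanishes outside the window. Each point needs only $K$ entries of $h$. The corrections use finitely many stored arrays of size $O(p)$. A repetition thus costs $O(K\ell p^2)$ operations, and there are $\ell$ repetitions for every $p$ points. This proves the resource bounds of Theorem 3.2.

## C. Proof of Theorems 3.1 and 3.2

### C.1. The mutual information

The algorithm bounds both partial derivatives of the mutual information from above. We show that these bounds integrate to the exact total, so they must be tight.

Let $\mathcal D$ consist of $X$, the first $\lfloor\sqrt\alpha\rfloor p$ labels, and the randomly disclosed labels. For fixed $\ell$ and large $\alpha$, Algorithm 1 can be run on $\mathcal D$, and the points for which it gives no output are a negligible fraction. Let $\mathcal D_t$ be $\mathcal D$ without the random disclosure of $v_t$, and let $I_n(s,\eta)=\frac1nI(M,v;\mathcal D)$. Then
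$$\partial_sI_n=\frac1{2n}\sum_t\mathbb E\|\mu_t-\mathbb E[\mu_t\mid\mathcal D]\|^2,\qquad\partial_\eta I_n=\frac1n\sum_tH(v_t\mid\mathcal D_t).\tag{10}$$
The first identity is the gradient formula of Appendix A.1. For the second, give each point its own disclosure probability, in which $I_n$ is affine. Each derivative is bounded, and nonincreasing in its own variable.

When $v_t$ is not disclosed, the algorithm's $\hat v_t$ is a function of $\mathcal D_t$. That event is independent of $(v_t,\mathcal D_t)$. From now on $\hat v_t$ denotes this function, and $\tilde v_t=(1-\varepsilon)\hat v_t+\varepsilon\pi$. The loss $-\log(v_t^\top\tilde v_t)$ is bounded, and its expectation is at least $H(v_t\mid\mathcal D_t)$. In the label channel $c$, the expectation of $-\log(v^\top\hat v)$ is $H(\pi)-J(c)$.

Combine Proposition B.5, Corollary B.4 and Lemma B.1(1, 2), and let $\varepsilon\to0$. Wherever the derivative on the right exists, we get
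$$\overline{\lim}\,\partial_sI_n\le\partial_s\mathcal I,\qquad\overline{\lim}\,\partial_\eta I_n\le\partial_\eta\mathcal I.\tag{11}$$

We next examine two boundaries. At $s=0$,
$$\lim I_n(0,\eta)=\eta H(\pi)=\mathcal I(0,\eta).$$
At $\eta=1$, the rows of $X$ are independent given the labels, so
$$I_n(s,1)=H(\pi)+\alpha^{-1}I(\xi;X_{1\cdot},v),$$
where $\xi$ is the first row of $\sqrt pM$. For any partition of $[0,\alpha]$ into cells, the statistics $\sqrt{s/p}\sum_{t/p\in C}X_{1t}v_t$ converge in law, jointly with $(\int_C\xi)_C$, to the cell increments of $Y_{s\Pi}$. Use data processing and the lower semicontinuity of mutual information, and then refine the partition. With Lemma A.1(5), this gives
$$\underline{\lim}\,I_n(s,1)\ge H(\pi)+\bar I(s\Pi)=\mathcal I(s,1).$$

Now apply Fatou's lemma to (11). Integrating the first inequality from $0$ to $s$ gives $\overline{\lim}\,I_n(s,\eta)\le\mathcal I(s,\eta)$. Integrating the second from $\eta$ to $1$ gives $\underline{\lim}\,I_n(s,\eta)\ge\mathcal I(s,\eta)$. Hence
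$$\lim I_n(s,\eta)=\mathcal I(s,\eta).\tag{12}$$
By concavity, the derivatives in (10) converge to those of $\mathcal I$ wherever the latter exist.

Removing the initial labels changes $I_n$ by at most $\alpha^{-1/2}\log K$ and preserves concavity in $s$. This proves the mutual information formula and item 1 of Theorem 3.1.

### C.2. Uniqueness of the minimizer and achievability

Let $\eta=0$, let $s_0$ be regular, and let $(r',q')$ and $(r'',q'')$ be optimal at $s_0$. Take a regular $s>s_0$ and $\varepsilon>0$. For large $\ell$, Proposition B.3 shows that $q(\tau)$ dominates both $(1-\varepsilon)q'$ and $(1-\varepsilon)q''$ on the output interval.

The algorithm cannot beat the posterior mean. So, for large $\alpha$, Proposition B.5 and the convergence of (10) give a time $\tau$ at which
$$\langle\Psi(sq(\tau)),q(\tau)\rangle\le\langle\Pi,\Sigma\rangle-2\mathcal I'(s)+\varepsilon .$$
Let $\varepsilon\to0$ and $s\downarrow s_0$, and let $q^\circ$ be a limit point of these matrices $q(\tau)$. Then $q^\circ\succeq q'$, $q^\circ\succeq q''$, and
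$$\langle\Psi(s_0q^\circ),q^\circ\rangle\le\langle\Pi,\Sigma\rangle-2\mathcal I'(s_0)=\langle r',q'\rangle=\langle r'',q''\rangle .$$
Lemma B.1(3) gives $q'\simeq q^\circ\simeq q''$. By Lemma B.1(1), all minimizers at a regular point are therefore equivalent. This proves item 2 of Theorem 3.1.

In particular, $\mathcal E(s\bar q)=\mathcal E_*(s)$ in Corollary B.4 when $\eta=0$ and $s$ is regular. That corollary and Appendix B.4 now prove Theorem 3.2. □

### C.3. The lower bound on the classification error

Fix a regular $s$, and take $\eta\in(0,1)$ such that $\partial_\eta\mathcal I(s,\eta)$ exists. Draw the disclosures independently of $W$ and of the model. Let $w_t$ be the posterior law of $v_t$ given $(\mathcal D_t,W)$.

The conditional entropy of the disclosed labels, given $X$, the initial labels and the disclosed positions, is $n[I_n(s,\eta)-I_n(s,0)]$. Conditioning also on $W$ changes it by at most $H(W)$ and preserves concavity in $\eta$. By (12) and Lemma B.1,
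$$\lim\frac1n\sum_tH(v_t\mid\mathcal D_t,W)=H(\pi)-J(s\bar q),$$
where $\bar q=\bar q_\eta$ comes from Corollary B.4.

Run the algorithm with the $\ell$ and $c$ of that corollary. We have the identity
$$\mathbb E[-\log v_t^\top\tilde v_t]=H(v_t\mid\mathcal D_t,W)+\mathbb E\,\mathrm{KL}(w_t\|\tilde v_t).$$
Average it over the output interval and apply Proposition B.5. This yields
$$\overline{\lim}\Big\{\operatorname{avg}_t\mathbb E\,\mathrm{KL}(w_t\|\tilde v_t)+\operatorname{avg}_\tau\big[J(sq(\tau))-J(c)\big]\Big\}\le o_\varepsilon(1),$$
where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$.

Since $sq(\tau)\succeq c$, the two label channels can be nested. Then $J(sq(\tau))-J(c)$ is the expected relative entropy between their posteriors. Both averages above are therefore nonnegative, and Pinsker's inequality applies to each. The largest entry of a probability vector is Lipschitz in total variation, so
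$$\underline{\lim}\ \operatorname{avg}_t\big(1-\mathbb E\max_kw_{t,k}\big)\ge\underline{\lim}\ \operatorname{avg}_\tau\mathcal E(sq(\tau))-o_\varepsilon(1)\ge\mathcal E(c)-o_\varepsilon(1).$$

The left side is the Bayes error given $(\mathcal D_t,W)$, which is at most the error of any classifier based on $(X,W)$. Letting $\varepsilon\to0$ gives the lower bound $\mathcal E(s\bar q_\eta)$. Finally let $\eta\to0$ through points of differentiability. Every limit point of $\bar q_\eta$ minimizes $U_s$, so $\mathcal E(s\bar q_\eta)\to\mathcal E_*(s)$. This proves item 3 of Theorem 3.1. □

## D. Proofs for Gaussian drift

### D.1. Proof of Corollary 4.1

Here $\Sigma=P$, so $q=PqP$ and equivalence is equality. At a regular $s$ the minimizer is unique, hence invariant under permutations of the classes. Write it as $q=xP$. Then $P\,s\Psi(sq)\,P=aP$ for a scalar $a$. The classical formulas for a stationary Gaussian signal in white noise (see Guo et al., 2005) give
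$$F(aP)=\frac P{2\pi}\int\frac{a\hat\rho^2}{1+a\hat\rho}\,d\omega,\qquad\bar I(aP)=\frac{K-1}{4\pi}\int\log(1+a\hat\rho)\,d\omega .$$

For $K=2$, set $\gamma=\lambda x$. Then $a=\lambda\psi(\gamma)$, the error is $\mathbb P(N>\sqrt\gamma)$, and (2) becomes (3). The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$ (Deshpande et al., 2017). The right side $R(\gamma)$ of (3) is thus bounded and strictly concave, with $R'(0)=\lambda^2\|\rho\|_2^2$.

If $R'(0)\le1$, zero is the only solution. Otherwise there is exactly one positive solution. It is the minimizer, because $dU_s(xP)/dx$ has the sign of $\gamma-R(\gamma)$. The largest solution is continuous in $s$, so $\mathcal I'$ has no jumps and every $s$ is regular.

For item 2, the function $G(s)=\frac s2\langle\Pi,\Sigma\rangle-\mathcal I(s)$ is convex and vanishes at zero, with $2G'(s)=\langle r,q\rangle\le x$. Also $\mathcal I(s)\le\mathcal I(s,1)=\log K+\bar I(s\Pi)$. Hence
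$$sx\ge2G(s)\ge\frac{K-1}{2\pi}\int\Big[\frac{s\hat\rho}K-\log\Big(1+\frac{s\hat\rho}K\Big)\Big]d\omega-2\log K .$$
The right side increases with $s$. Since $\hat\rho$ is bounded, Parseval's identity shows that it equals $(5/2+o(1))\log K$ at $s\|\rho\|_2=3\sqrt{K\log K}$. The error is $\mathbb P(\sqrt{sx}+N_1<\max_{2\le k\le K}N_k)$, with independent standard Gaussians $N_k$. This tends to zero because $5/2>2$. □

### D.2. Proof of Proposition 4.2

We split into small and large deviations, as in Bandeira et al. (2020). For independent copies $S,S'$ of the signal matrix $[\sqrt s\,\mu_t]_t$, Kunisky et al. (2019) give
$$\|\Lambda^{\le D}\|^2=\sum_{d\le D}\frac{\mathbb E(\operatorname{tr}S^\top S')^d}{d!}.$$

Given the labels, the rows of $S$ and $S'$ are independent Gaussian vectors, with covariances $\Gamma$ and $\Gamma'$. Thus
$$\mathbb E\big[e^{z\operatorname{tr}S^\top S'}\mid v,v'\big]=\det(\mathrm{Id}-z^2\Gamma\Gamma')^{-p/2}.$$
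The eigenvalues of $\Gamma\Gamma'$ are nonnegative, so this series is dominated coefficientwise by $(1-z^2\operatorname{tr}\Gamma\Gamma')^{-p/2}$. With $Q^2=p\operatorname{tr}\Gamma\Gamma'$, it follows that
$$\|\Lambda^{\le D}\|^2\le\mathbb E\sum_{m\le D/2}\frac1{m!}\Big(\frac{(1+D/p)\,Q^2}2\Big)^m.\tag{13}$$

Let $R_{tt'}=\rho((t-t')/p)^2/p$. This matrix is positive semidefinite, and its row sums give $\|R\|\le\|\rho\|_2^2+o(1)$. We have
$$Q=s\,\Big\|\sum_tR^{1/2}e_t\otimes Pv_t\otimes Pv_t'\Big\| .$$
After multiplication by $s$, the summands are independent, centered, and of norm at most $\beta=s/\sqrt p$. Hence $\mathbb EQ\le s\sqrt\alpha$. The covariance of their sum has norm $\sigma^2=s^2\|R\|/K^2$, which stays bounded away from $1$ from below by hypothesis.

The inequality of Bousquet (2002) gives
$$\mathbb P(Q\ge\mathbb EQ+x)\le\exp\Big(-\frac{x^2}{2(\sigma^2+2\beta\,\mathbb EQ)+2\beta x/3}\Big).$$
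So there are $\theta<1$ and $\varepsilon>0$ such that, for large $p$, this probability is at most $e^{-x^2/(2\theta)}$ for $0\le x\le\varepsilon\sqrt p$.

On the event $Q\le\varepsilon\sqrt p$, bound the sum in (13) by the full exponential. The tail estimate shows that this event contributes $O(1)$. The complementary event has probability $e^{-\Omega(p)}$. On it, $Q^2\le s^2\|R\|n=O(p)$, so the sum is at most $(Cp/D)^D=e^{o(p)}$ for a constant $C$. Its contribution therefore tends to zero. □
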